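# Distributed Fair k-Center Clustering with Ratio 3 in Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Group Fair k-Center (GFkC) when $n$ points with $m$ colors are spread over $l$ machines. Wu et al. (AAMAS 2024) gave a $(3+\epsilon)$-approximation with violation 1 that communicates $O(kml(4/\epsilon)^D)$ words, where $D$ is the doubling dimension. Without a bound on $D$, the best published ratio we know of is 9.

We remove both $\epsilon$ and the dependence on $D$. For every metric and every fixed $\delta>0$, we obtain a 3-approximation with violation 1 in a constant number of rounds, using $\tilde O(k^2ml+k^4mn^\delta)$ words. This equals the best known polynomial-time sequential guarantee. The main tool is a constant-round algorithm that assigns points fairly to given centers with no loss in radius. We also obtain ratio 3 for Data Summarization Fair k-Center (DSFkC) in every metric. Finally, we show that the extra rounds are necessary: a two-round algorithm with ratio below 4 must communicate $\Omega(n)$ bits.

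**KEYWORDS:** Clustering; Fairness; Massively Parallel Computation

## 1 INTRODUCTION

The k-Center problem asks for $k$ centers that minimize the largest distance from a point to its center. It has a 2-approximation [12, 15]. When the points represent people, each point often carries a color that names its demographic group, and the solution is required to treat the colors fairly.

We consider two such requirements. In the GFkC problem [2, 4, 8], the share of each color in each cluster must lie in a given interval. In the DSFkC problem [18], the number of centers of each color is prescribed. We study both in the massively parallel computation (MPC) model, where the input is split arbitrarily among $l$ machines that communicate with a coordinator.

For the GFkC problem, Bercea et al. [4] gave a sequential 3-approximation with violation 1. Smaller ratios are known with time exponential in $k$ [13]. In the MPC model, Bera et al. [3] obtained ratio 9 with violation 7. Wu et al. [22] obtained ratio $3+\epsilon$ with violation 1, and Ceccarello et al. [5] obtained ratio $3+\epsilon$ while allowing overlapping colors. The last two results use summaries whose size is exponential in the doubling dimension $D$.

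For the DSFkC problem, the sequential ratio is 3 [6, 17], which is optimal unless P = NP [20]. The known MPC ratios are $17+\epsilon$ in general metrics [9], and $4+\epsilon$ [22] and $3+\epsilon$ [11] in doubling metrics.

These distributed algorithms replace points by nearby representatives. In a general metric, a small set of representatives displaces points by a constant multiple of the optimal radius, and this loss enters the ratio. For the GFkC problem, it is hard to avoid representatives even after good centers have been found. The points can have $2^k$ different sets of reachable centers, so we cannot afford to count them by type. A small sample estimates cluster sizes only up to an error polynomial in $n$, whereas violation 1 needs an error below one point. Repeated correction does not obviously converge either, since removing a small violation may require moving many points.

**Our Contributions.**

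- We solve the fair assignment problem for given centers in a constant number of rounds, with violation 1 and radius at most the fractional optimum. Each phase learns a reassignment from a sample and uses a small reserve of points to cancel the sampling error. The cluster counts then move almost all the way along a segment toward exactly fair counts, and convexity gives fast convergence.
- We combine this with a selection of centers that does not guess the optimum. This gives ratio exactly 3 for both problems, with no dependence on the dimension or the aspect ratio.
- We prove that two rounds cannot give such a result, and that $\Omega(kml)$ bits are needed for the GFkC problem with any number of rounds.

**Table 1: Results in the MPC model.** The notation $\tilde O$ hides factors depending on $\delta$ and factors polylogarithmic in $n$.

| Problem | Ratio | Communication | Violation | Rounds | Reference |
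|---|---|---|---|---|---|
| GFkC | 9 | $O(kml\log n)$ | 7 | 2 | [3] |
| | $3+\epsilon$ | $O(kml(4/\epsilon)^D)$ | 1 | 2 | [22] |
| | **3** | $\tilde O(k^2ml+k^4mn^\delta)$ | 1 | $O(1)$ | Theorem 1.1 |
| DSFkC | $17+\epsilon$ | $\tilde O(kml)$ | 0 | 2 | [9] |
| | $4+\epsilon$ | $O(kml(4/\epsilon)^D)$ | 0 | 2 | [22] |
| | $3+\epsilon$ | exponential in $D$ | 0 | $O(1)$ | [11] |
| | **3** | $\tilde O(k^2ml+k^2n^\delta)$ | 0 | $O(1)$ | Theorem 1.2 |

Fix $\delta\in(0,1]$. Our algorithms are randomized, run in polynomial time, and succeed with high probability for every metric and every partition of the input.

**Theorem 1.1.** *The GFkC problem has a 3-approximation with violation 1 in the MPC model that uses either*

*(a) $O(1/\delta^2)$ rounds and $\tilde O(k^2ml+k^4mn^\delta)$ words, or*

*(b) $O(\log(2k)/\delta^2)$ rounds and $\tilde O(k\kappa ml+k\kappa^3mn^\delta)$ words, where $\kappa=\min\{k,32^D\}$. The algorithm does not need to know $D$.*

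For $l\ge\kappa^2n^\delta$, the bound in (b) is $\tilde O(kml\min\{k,32^D\})$. Up to logarithmic factors, this is at most the bound of [22] for every $D$ and every $\epsilon\le 1/8$.

**Theorem 1.2.** *The DSFkC problem has a 3-approximation without violation in the MPC model that uses $O(1/\delta^2)$ rounds and $\tilde O(k^2ml+k^2n^\delta)$ words.*

In a *two-round algorithm*, as in [3, 9, 22], each machine sends one message and the coordinator then outputs the centers.

**Theorem 1.3.** *Consider GFkC algorithms with unlimited computation and success probability at least $2/3$.*

*(a) A two-round algorithm with ratio below 4 must communicate $\Omega(n)$ bits, and hence $\Omega(2^D)$ bits, on some instances with $k=2$, $m=1$ and $l=5$.*

*(b) Let $m,l\ge2$ and let $k$ exceed a sufficiently large constant. A 3-approximation with violation 1 must communicate $\Omega(kml)$ bits, even on the line and with any number of rounds.*

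## 2 PRELIMINARIES

Let $C=C_1\cup\dots\cup C_m$ be a set of $n$ points in a metric $d$, partitioned by color. Points may share a position. Write $[t]=\{1,\dots,t\}$ and $cost(S,C)=\max_{v\in C}d(v,S)$. Let $\tau$ be the minimum of $cost(S,C)$ over all $S\subseteq C$ with $|S|\le k$. We assume $k,m,l\le n$.

A word holds a point, a distance, or an integer of $O(\log n)$ bits. A party can compute distances between the points it knows. In one round of our algorithms, every machine sends a message to the coordinator and receives a reply. Counting the two directions separately only doubles the number of rounds. At the end, the coordinator knows the centers and each machine knows the assignment of its own points.

**Definition 2.1 (the GFkC problem).** Given $\alpha,\beta\in[0,1]^m$ and centers $S$, let $W$ be the polytope of *fair tables*. These are the matrices $w\in\mathbb R_{\ge0}^{S\times[m]}$ such that, with $w_i=\sum_h w_{ih}$,
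$$\sum_{i\in S} w_{ih}=|C_h|,\qquad \beta_hw_i\le w_{ih}\le\alpha_hw_i\qquad\text{for all } i,h .$$
The *table* of an assignment $\phi:C\to S$ has entries $t_{ih}=|C_h\cap\phi^{-1}(i)|$, and its *radius* is $\max_v d(v,\phi(v))$. The problem asks for $S\subseteq C$ with $|S|\le k$ and an assignment of minimum radius whose table is fair.

Empty clusters are fair, so $S$ can always be padded to size $k$.

**Definition 2.2 (violation 1 [4]).** An assignment with table $t$ has *violation 1* if some $w\in W$ satisfies $\lfloor w_{ih}\rfloor\le t_{ih}\le\lceil w_{ih}\rceil$ and $\lfloor w_i\rfloor\le t_i\le\lceil w_i\rceil$ for all $i,h$.

The fair tables are exactly the tables of fair fractional assignments. Thus this is the essential fairness of [4], which is also the guarantee in [22]. It implies $\beta_ht_i-2<t_{ih}<\alpha_ht_i+2$.

**Definition 2.3 (the DSFkC problem).** Given $k_1,\dots,k_m$ with sum $k$, minimize $cost(S,C)$ over all $S\subseteq C$ with $|S\cap C_h|=k_h$ for every $h$.

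We assume that the instance is feasible and write $\tau_f\ge\tau$ for its optimum without violation. Let $R(S)$ be the least $R$ for which some fractional assignment of $C$ to $S$ has a fair table and uses only pairs at distance at most $R$.

**Lemma 2.4 ([2, 4]).** *For the GFkC problem, $R(S)\le\tau_f+cost(S,C)$.*

*Proof.* Send each optimal cluster to the point of $S$ nearest to its center. Unions of fair clusters are fair, and the triangle inequality bounds the radius. □

## 3 OBTAINING THE CENTERS

We first find centers of cost at most $2\tau$. Constant-round MPC algorithms for k-Center were given by Im and Moseley [16], with ratio 2 when $\tau$ is known, and by Haqi and Zarrabi-Zadeh [14], with ratio $2+\epsilon$. We need the exact factor with small communication, so we give a full argument. It combines sample-and-prune [19] with the threshold method [15] and farthest-first traversal [12].

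Let $q=\lceil n^\delta\rceil+1$ and $r=\lceil1/\delta\rceil$, so that $q^r>n$. A *sample* of $U\subseteq C$ contains each point of $U$ independently with probability $\min\{1,ckq\ln n/|U|\}$, for a large constant $c$. Counting $U$ and collecting the sample takes two rounds and $\tilde O(l+kn^\delta)$ words.

**Lemma 3.1.** *With high probability, a sample $T$ of $U$ has the following property. For all $X\subseteq C$ with $|X|\le k$ and all $\lambda\ge cost(X,T)$, at most $|U|/q$ points of $U$ are farther than $\lambda$ from $X$.*

*Proof.* There are at most $(n+1)^{k+1}$ sets of the form $\{v\in U:d(v,X)>\lambda\}$. Each one with more than $|U|/q$ points is missed by $T$ with probability at most $n^{-ck}$. □

The procedure Test$(\lambda)$ starts with $Y=\emptyset$ and repeats the following steps.

1. Let $U=\{v\in C:d(v,Y)>\lambda\}$. If $U$ is empty, accept with output $Y$.
2. Scan a sample of $U$, adding each point that is farther than $\lambda$ from the current $Y$.
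3. Reject if $|Y|$ reaches $k+1$. Otherwise broadcast $Y$.

By Lemma 3.1, each iteration shrinks $U$ by a factor $q$. So the test uses $O(r)$ rounds and $\tilde O(k(l+n^\delta))$ words. If it accepts, then $cost(Y,C)\le\lambda$ and the pairwise distances in $Y$ exceed $\lambda$. If it rejects, two of its $k+1$ points share an optimal cluster, so $\lambda<2\tau$.

**Algorithm 1: Find-Centers**

Start with $a=0$, $b=\infty$, and $X$ consisting of one arbitrary point. Repeat:

1. Broadcast $X$ and $a$, and let $U=\{v\in C:d(v,X)>a\}$. If $U=\emptyset$, return $X$.
2. Draw a sample $T$ of $U$. For $t=1,2,\dots$, let $x_t$ be the point of $T$ farthest from $X\cup\{x_1,\dots,x_{t-1}\}$, and let $\lambda_t$ be its distance. Stop once $X\cup\{x_1,\dots,x_t\}$ has $k+1$ points or covers $T$ within distance $a$.
3. Sort the distinct values among $a$, $b$ and the $\lambda_t\in(a,b)$. Regard $a$ as rejected and $b$ as accepted. Using Test on the other values, find consecutive values $a'<b'$ with $a'$ rejected and $b'$ accepted.
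4. Add to $X$ all $x_t$ with $\lambda_t\ge b'$, and set $(a,b)\leftarrow(a',b')$.
5. If $|X|=k+1$, return the stored output of Test$(b)$.

**Theorem 3.2.** *With high probability, Find-Centers returns a set $S$ of at most $k$ points with $\rho=cost(S,C)\le2\tau$. The pairwise distances in $S$ are positive and at least $\rho$. The algorithm can be run in $O(r^2)$ rounds with $\tilde O(k^2(l+n^\delta))$ words, or in $O(r^2\log(2k))$ rounds with $\tilde O(k(l+n^\delta))$ words.*

*Proof.* Three invariants follow directly from steps 3 and 4:

- $a\le2\tau$ and $a<b$;
- the pairwise distances in $X$ are at least $b$;
- either $b=\infty$ or Test$(b)$ has accepted.

If step 1 returns, then $\rho\le a$ and the claims follow. If step 5 returns, then $k+1$ points have pairwise distances at least $b$, so $b\le2\tau$. The output of Test$(b)$ then has the required properties.

Now consider an iteration that does not return. The values $\lambda_t$ are nonincreasing and exceed the old $a$, so step 4 adds a prefix of the points $x_t$. If it adds all of them, the new $X$ covers $T$ within the old $a$, which is at most $a'$. Otherwise, the first omitted point has $\lambda_t<b'$. This value occurs in the sorted list, so $cost(X,T)=\lambda_t\le a'$. The next set $U$ is contained in the current one, and in both cases Lemma 3.1 shows that it is smaller by a factor $q$. Hence $U$ is empty after at most $r$ iterations.

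Step 3 involves at most $k$ tests. Running them in parallel gives the first pair of bounds, and binary search gives the second. □

## 4 DISTRIBUTED ALGORITHMS

### 4.1 The GFkC Problem in the MPC Model

Fix a set $S$ of at most $k$ centers, number them $1,\dots,|S|$, and put $R^*=R(S)$. Suppose that each center $i$ has a known list $\Gamma(i)\ni i$ of at most $\kappa\le k$ centers such that
$$\text{if some point is within } R^* \text{ of both } i \text{ and } j,\text{ then } j\in\Gamma(i). \tag{1}$$
The choice $\Gamma(i)=S$ and $\kappa=k$ is always valid. Shorter lists are used only in Section 4.3.

**Theorem 4.1.** *With high probability, an assignment to $S$ with violation 1 and radius at most $R^*$ can be computed in $O(1/\delta)$ rounds with $\tilde O(k\kappa m(l+\kappa^2n^\delta))$ words. The value $R^*$ need not be known.*

For a large constant $c$, set
$$\eta=\frac1{16\lceil n^{\delta/2}\rceil},\qquad s=\lceil c\kappa^2\eta^{-2}\ln n\rceil,\qquad Q=32k\kappa m(\kappa+l).$$
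Each machine replaces each of its points by $Q$ *tokens* with the same position and color. There are $N=nQ=n^{O(1)}$ tokens. After one round of counting, we can identify them with the integers $1,\dots,N$.

The algorithm maintains a radius $R_0\le R^*$ and places every token at a center within distance $R_0$. Initially, every token is at its nearest center and $R_0=cost(S,C)$. The coordinator keeps the table $L$ of token counts. We measure progress by the *defect*
$$\Delta(L)=\min_{w\in W}\|L-Qw\|_1 .$$
This is a convex function of $L$, and it is initially at most $2N$.

The *cell* $P_{hi}$ is the set of tokens of color $h$ that are currently at center $i$. An *arc* is a triple $e=(h,i,j)$ with $j\in\Gamma(i)$, and it stands for moving tokens from $P_{hi}$ to $j$. There are $E\le k\kappa m$ arcs. Define
$$B_e(R)=\{v\in P_{hi}:d(v,j)\le R\},\qquad c_e(R)=|B_e(R)|.$$
We call $j$ *admissible* for $v$ at radius $R$ if $v\in B_e(R)$. For $R\ge R_0$, the current center of a token is admissible.

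Moving $f_e$ tokens along each arc $e$ changes the table by $\partial f$, where
$$(\partial f)_{jh}=\sum_if_{(h,i,j)}-\sum_if_{(h,j,i)}.$$
Note that $\|\partial f\|_1\le2\|f\|_1$.

**Algorithm 2: One phase of Fair-Assign (three rounds)**

1. **Count.** For each arc $e=(h,i,j)$, each machine sorts its tokens of $P_{hi}$ by distance to $j$. It cuts the list into blocks of sizes $1,2,4,\dots$, where the last block may be shorter. It reports the size and the *key* of each block, the key being its smallest distance to $j$. Let $\hat c_e(R)$ be the total size, over all machines, of the blocks of $e$ with key at most $R$. For each block, the coordinator returns the value of $\hat c_e$ at its key.

2. **Sample.** A token $v$ lies in one block for each arc $e$ leaving its cell. Let $R_{e,v}$ be the key of that block, and put
$$\omega_v=\min_e\max\{1,\lfloor\hat c_e(R_{e,v})/s\rfloor\}.$$
Each token is sent independently with probability $1/\omega_v$, together with its number, cell and weight $\omega_v$. Let $T$ be the set of tokens sent.

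3. **Plan.** The coordinator finds the least $R\ge R_0$ for which the following linear program is feasible, and a solution $(z,f)$. The variables are $f_e\ge0$ for each arc, and $z_{vj}\ge0$ for $v\in T$ and $j$ admissible at radius $R$.
$$\sum_jz_{vj}=1\quad(v\in T),\qquad L+\partial f\in QW, \tag{2}$$
$$(1-\eta)f_e\le\sum_{v\in T\cap B_e(R)}\omega_vz_{vj}+\frac\eta\kappa\hat c_e(R)\qquad(e=(h,i,j)). \tag{3}$$
It broadcasts $R$ and one integer price $y_e$ per arc, computed as in Lemma 4.4.

4. **Move.** Using the prices, each machine sets aside disjoint sets of tokens, one for each arc, and reports their sizes. The coordinator replies with the number of tokens to move from each set, as in Lemma 4.5. Set $R_0\leftarrow R$.

The linear program changes only at keys and at distances from sampled tokens to centers. Hence step 3 takes polynomial time, and $R$ is one of the at most $nk$ distances between a point and a center.

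**Lemma 4.2.** *For all $e$ and $R$, we have $c_e(R)\le\hat c_e(R)\le2c_e(R)$, and every $v\in B_e(R)$ has $\omega_v\le\max\{1,\hat c_e(R)/s\}$. With high probability, $|T|=O(Es\log n)$. Moreover, for any fixed $g:B_e(R)\to[0,1]$ with sum $|g|$, the inequality*
$$\Big|\sum_{v\in T\cap B_e(R)}\omega_vg(v)-|g|\Big|\le\eta|g|+\frac\eta\kappa\hat c_e(R) \tag{4}$$
*fails with probability at most $2n^{-c\kappa/3}$.*

*Proof.* Every token of $B_e(R)$ lies in a block with key at most $R$. This gives $c_e(R)\le\hat c_e(R)$ and the bound on $\omega_v$. If a machine has $p\ge1$ such blocks, their total size is below $2^p$, and at least $2^{p-1}$ of their tokens lie in $B_e(R)$. So $\hat c_e(R)\le2c_e(R)$.

Since $1/\max\{1,\lfloor x\rfloor\}\le2/x$ for $x>0$, we have
$$\mathbb E|T|\le2s\sum_e\ \sum_{\text{blocks }K\text{ of }e}\frac{|K|}{\hat c_e(\mathrm{key}(K))}.$$
Order the blocks of $e$ by key. Each denominator is at least the total size of the blocks up to and including $K$. The inner sum is therefore at most $1+\ln N$, and a Chernoff bound gives the claim on $|T|$.

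For (4), we may assume $M=\hat c_e(R)/s>0$. Tokens of weight 1 contribute no error, and all other tokens of $B_e(R)$ have weight at most $M$. So the centered summands are bounded by $M$ and have total variance at most $M|g|$. Let $t$ be the right side of (4). As $|g|\le t/\eta$, Bernstein's inequality bounds the failure probability by
$$2\exp\Big(-\frac{t^2}{2M|g|+2Mt/3}\Big)\le2\exp\Big(-\frac{\eta t}{3M}\Big)\le2\exp\Big(-\frac{\eta^2s}{3\kappa}\Big)\le 2n^{-c\kappa/3}.\qquad\square$$

**Lemma 4.3.** *With high probability, step 3 finds a radius $R\le R^*$.*

*Proof.* Fix a fair fractional assignment $x^*$ of radius $R^*$, and let tokens inherit it from their points. Put $z_{vj}=x^*_{vj}$ for $v\in T$, and $f_{(h,i,j)}=\sum_{v\in P_{hi}}x^*_{vj}$. By (1) and $R_0\le R^*$, only centers admissible at radius $R^*$ are used. The table $L+\partial f$ is $Q$ times the table of $x^*$, so (2) holds. Applying (4) to $g(v)=x^*_{vj}$ for each arc gives (3) at radius $R^*$. □

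The plan $z$ covers only the sampled tokens, and it is too large to broadcast. We extend it to all tokens through prices. Learning dual prices from a sample is an idea from online allocation [1, 10]; see also [21] for sampling in assignment problems with few destinations.

Given $R$ and prices $y$, a token $v\in P_{hi}$ *chooses* the admissible center $j$ that maximizes $y_{(h,i,j)}+j\cdot v$, with ties going to the smallest $j$. The product $j\cdot v$ of the two indices serves only to make ties rare. For $e=(h,i,j)$, let $n_e$ be the number of tokens in $P_{hi}$ that choose $j$.

**Lemma 4.4.** *The coordinator can compute integer prices in $[-k^2N,0]$ such that, with high probability, every arc satisfies*
$$(1-\eta)f_e\le(1+\eta)n_e+\frac{6\eta}\kappa c_e(R)+\kappa. \tag{5}$$

*Proof.* Fix a cell $P_{hi}$ and write $y_j$ for $y_{(h,i,j)}$. Let $Z_e$ denote the sum in (3). Among the fractional assignments of $T\cap P_{hi}$ to admissible centers that have the same values $Z_e$, replace $z$ by one that maximizes $\sum_{v,j}\omega_vz_{vj}\,(j\cdot v)$.

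This is a transportation problem. By complementary slackness, there are prices such that
$$y_j+jv\ge y_{j'}+j'v\quad\text{whenever }z_{vj}>0\text{ and }j'\text{ is admissible for }v.$$
These are feasible difference constraints in at most $k$ variables, with integer constants of absolute value at most $kN$. A shortest-path computation gives an integer solution in $[-k^2N,0]$.

The radius and the prices depend on $T$, so we take a union bound. There are at most $E\cdot nk\cdot(k^2N+1)^\kappa=n^{O(\kappa)}$ choices of an arc, a radius and a price vector for the cell of that arc. For each choice, apply (4) to the indicator of the tokens that choose $j$. If $c$ is large, all these inequalities hold with high probability. The sampled tokens of $P_{hi}$ that choose $j$ then have total weight at most $(1+\eta)n_e+\frac\eta\kappa\hat c_e(R)$.

A token with $z_{vj}>0$ that does not choose $j$ satisfies $y_j+jv=y_{j'}+j'v$ for some $j'\ne j$. Each $j'$ determines at most one such $v$. By Lemma 4.2, these tokens have total weight at most $\kappa(1+\hat c_e(R)/s)\le\kappa+\frac\eta\kappa\hat c_e(R)$. Therefore
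$$Z_e\le(1+\eta)n_e+\frac{2\eta}\kappa\hat c_e(R)+\kappa.$$
Substituting this into (3) and using $\hat c_e(R)\le2c_e(R)$ proves (5). □

The main error term in (5) is proportional to the number of tokens that can use the arc. A small reserve taken from every token can therefore pay for it.

**Lemma 4.5.** *If (5) holds, step 4 can move tokens to admissible centers so that the new table $L'$ satisfies*
$$\Delta(L')\le8\eta\,\Delta(L)+2E(\kappa+l).$$

*Proof.* Let each token give a share $\frac{1+\eta}{1+7\eta}$ to the arc that it chooses. Let it also give a share $\frac{6\eta}{\kappa(1+7\eta)}$ to each of its at most $\kappa$ admissible arcs. Each token gives at most 1 in total. Let $u_e$ be the total received by arc $e$, and put $\theta=\frac{1-\eta}{1+7\eta}\ge1-8\eta$. By (5),
$$\theta f_e\le u_e+\kappa .$$

Let $u_e^\mu$ be the part of $u_e$ given by the tokens on machine $\mu$. The shares form a fractional flow from the tokens of that machine to the arcs. By flow integrality, the machine can find pairwise disjoint sets of its own tokens such that the set for $e$ consists of $\lfloor u_e^\mu\rfloor$ tokens of $B_e(R)$. Over all machines, $A_e\ge u_e-l$ tokens are set aside for $e$.

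The coordinator orders $f'_e=\min\{\lfloor\theta f_e\rfloor,A_e\}$ of these tokens to move along $e$. Then $0\le\theta f_e-f'_e\le\kappa+l$, and
$$L'=L+\partial f'=(1-\theta)L+\theta(L+\partial f)-\partial(\theta f-f').$$
By (2), $\Delta(L+\partial f)=0$. Since $\Delta$ is convex and 1-Lipschitz in the $\ell_1$ norm, we get $\Delta(L')\le(1-\theta)\Delta(L)+2E(\kappa+l)$. □

We run $p=\lceil2/\delta\rceil+3\ge5$ phases. Since $8\eta\le\frac12n^{-\delta/2}$, the final table satisfies
$$\Delta(L)\le(8\eta)^p\cdot2nQ+4E(\kappa+l)\le\frac Q{16}+\frac Q8<\frac Q4. \tag{6}$$

It remains to return from tokens to points. We use the network of [4], with penalties that absorb the remaining defect.

**Lemma 4.6.** *If (6) holds, one more round with $O(kml)$ words gives an assignment of $C$ with violation 1 and radius at most $R_0$.*

*Proof.* Let $x_{vj}$ be the fraction of the tokens of point $v$ that are at center $j$. This fractional assignment has radius at most $R_0$ and table $L/Q$. The coordinator computes $w\in W$ with $\|L/Q-w\|_1<1/4$.

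For each color, each machine considers the support graph of $x$ between its points and the centers. It cancels cycles by alternately increasing and decreasing $x$ along them until an edge disappears. This preserves the table and ends with a forest. If $g$ points have degree at least 2 in that forest, then $2g\le g+k-1$. So fewer than $k$ points of each color remain split. The machine fixes the assignment of its other points, and sends their table together with the split points.

For a table $t$, define
$$\Phi(t)=\sum_{j,h}\mathrm{dist}\big(t_{jh},[\lfloor w_{jh}\rfloor,\lceil w_{jh}\rceil]\big)+\sum_j\mathrm{dist}\big(t_j,[\lfloor w_j\rfloor,\lceil w_j\rceil]\big).$$
The coordinator minimizes $\Phi$ over the fractional assignments of the split points within radius $R_0$. This is a minimum-cost flow problem:

- A split point of color $h$ supplies one unit and is joined to the nodes $(j,h)$ of the centers $j$ within distance $R_0$.
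- Node $(j,h)$ also supplies one unit for each point of color $h$ already fixed at $j$.
- The edges $(j,h)\to j$ and $j\to\text{sink}$ carry $t_{jh}$ and $t_j$, and their costs are the corresponding terms of $\Phi$.

The costs are convex and piecewise linear with integer breakpoints. Hence an integral optimum exists and can be found in polynomial time. The assignment $x$ has $\Phi\le2\|L/Q-w\|_1<1$, while $\Phi$ is a nonnegative integer on integral assignments. So the integral optimum has $\Phi=0$, which is Definition 2.2. The coordinator returns the assignments of the split points to their machines. □

*Proof of Theorem 4.1.* Each phase uses fresh randomness. With high probability, Lemma 4.3 preserves $R_0\le R^*$ in every phase, and Lemmas 4.4 and 4.5 give (6). Lemma 4.6 then gives the assignment. In a phase, the blocks cost $O(El\log n)$ words, the sample costs $O(Es\log n)=\tilde O(E\kappa^2n^\delta)$ words, and all other messages cost $O(El)$ words. □

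*Proof of Theorem 1.1(a).* Compute $S$ by the first version of Theorem 3.2. Lemma 2.4 gives $R(S)\le\tau_f+2\tau\le3\tau_f$. Now apply Theorem 4.1 with $\kappa=k$. □

### 4.2 The DSFkC Problem in the MPC Model

Here it suffices to add the matching test of [6, 17] to Find-Centers. For $|X|\le k$, let $\nu(X)$ be the least $R$ such that every $x\in X$ can be given a color $h$ with $d(x,C_h)\le R$, using each color $h$ at most $k_h$ times.

To compute $\nu(X)$, every machine sends its nearest point of each color to each $x\in X$. This costs $O(kml)$ words, and the coordinator finishes by bipartite matching. Take the matched points and pad each color $h$ to $k_h$ centers. The result is a feasible solution $F(X)$ of cost at most $cost(X,C)+\nu(X)$.

If the pairwise distances in $X$ exceed $2\tau_f$, the points of $X$ have distinct nearest optimal centers. In that case $\nu(X)\le\tau_f$.

*Proof of Theorem 1.2.* Modify Test$(\lambda)$ so that it also rejects when its output $Y$ has $\nu(Y)>\lambda/2$. By the observation above, every rejection implies $\lambda<2\tau_f$. The invariants and the termination argument in the proof of Theorem 3.2 remain valid, with $a\le2\tau_f$ in place of $a\le2\tau$.

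When Find-Centers stops, there are up to two candidates. If $b<\infty$, one is $F(Y)$ for the output $Y$ of Test$(b)$. If $|X|\le k$, the other is $F(X)$. We evaluate them and return the better one.

If $b\le2\tau_f$, then $F(Y)$ costs at most $b+b/2\le3\tau_f$. If $b>2\tau_f$, the algorithm stopped in step 1, and the pairwise distances in $X$ exceed $2\tau_f$. Then $F(X)$ costs at most $a+\tau_f\le3\tau_f$. The $O(rk)$ tests add $O(rk^2ml)$ words. □

### 4.3 Less Communication in Doubling Metrics

The doubling dimension of $C$ is the least $D$ such that every ball in $C$ is covered by $2^D$ balls in $C$ of half the radius. We use it to shorten the lists $\Gamma(i)$.

*Proof of Theorem 1.1(b).* Compute $S_0$ and $\rho=cost(S_0,C)$ by the second version of Theorem 3.2. The machines report the table of the nearest-center assignment, using $O(kml)$ words. From this table, the coordinator computes the value $\tilde R$ that $R(S_0)$ would have if every point were moved to its nearest center. Then $|\tilde R-R(S_0)|\le\rho$, so Lemma 2.4 gives $\tilde R\le\tau_f+2\rho$.

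Put $\lambda=\max\{\rho,\tilde R/3\}$, and let $S$ be a maximal subset of $S_0$ with pairwise distances at least $\lambda$. If $\lambda=\rho$, then $S=S_0$. Otherwise $\tau_f\ge3\lambda-2\rho>\lambda$, and $cost(S,C)\le\rho+\lambda<2\tau_f$. In both cases $R(S)\le3\tau_f$.

Merging the fractional clusters of $S_0$ into their nearest centers in $S$ also shows that
$$R(S)\le R(S_0)+\lambda\le\tilde R+\rho+\lambda\le5\lambda.$$
Hence $\Gamma(i)=\{j\in S:d(i,j)\le10\lambda\}$ satisfies (1). If $\lambda=0$, these lists are singletons. Otherwise, a ball of radius $10\lambda$ is covered by $2^{5D}$ balls of radius $10\lambda/32<\lambda/2$, and each of these contains at most one center. Thus $|\Gamma(i)|\le\min\{k,32^D\}$, and Theorem 4.1 applies. □

## 5 LOWER BOUNDS

Chiplunkar et al. [9] proved a barrier at ratio 4 for a restricted class of two-round algorithms that send input points. Theorem 1.3(a) allows arbitrary messages, even when the ambient metric is public. Theorem 1.3(b) adds a factor $m$ to the $\Omega(kl)$ bound known for unconstrained clustering [7].

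*Proof of Theorem 1.3(a).* With one color, fairness is vacuous. Number the machines $0,\dots,4$. For $\xi\in[p]^{\{0,\dots,4\}}$, let $\xi^{j\to a}$ be $\xi$ with coordinate $j$ set to $a$. Form a graph on the triples $(j,\xi,t)$, where $j\in\{0,\dots,4\}$ and $t\in[4]$ is a *tag*. Triples with $j=0$ are *hubs*. The edges are:

- $(0,\xi,t)\sim(j,\xi^{j\to a},t')$ for all $j,t,t'$ and all $a\ne\xi_j$;
- $(t,\xi,t)\sim(j,\xi,t)$ for all distinct $j,t\in[4]$.

The metric is the graph distance truncated at 4.

Choose a vector $\sigma$ and a tag $t^*$ uniformly at random. Machine $j$ holds the $p$ points $(j,\sigma^{j\to a},t_{ja})$ for $a\in[p]$. Here $t_{j\sigma_j}=t^*$, and all other tags are independent and uniform. The two input points $(0,\sigma,t^*)$ and $(t^*,\sigma,t^*)$ cover the input within radius 1.

Let $y$ be an input point on a machine $j\ne t^*$ whose vector is not $\sigma$. Let $x=(i,\sigma,t^*)$ with $i\in[4]\setminus\{j,t^*\}$. We claim that $d(x,y)=4$. Define the *support* of a vertex as the set of coordinates in which its vector differs from $\sigma$. The edge rules give the following.

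- Within two steps of $x$, every hub has $i$ or $t^*$ in its support. Every non-hub has a support that is empty, or that contains $i$ but not $0$.
- Within one step of $y$, every hub has its support contained in $\{j\}$. Every non-hub has support $\{j\}$ if $j\ne0$, and a support containing $0$ if $j=0$.

These two vertex sets are disjoint, which proves the claim.

Now take any two input centers of cost below 4. One of them must have vector $\sigma$, and hence tag $t^*$, or lie on machine $t^*$. Otherwise we could choose $i\in[4]$ different from $t^*$ and from both of their machines, and the claim would give cost 4. So a correct output, together with $\sigma$, yields two guesses that include $t^*$.

Fix the coins so that the success probability over this input distribution is at least $2/3$. Let $\Pi_j$ be the message of machine $j$, and let $\Pi$ be the tuple of all messages. If $(\sigma,\Pi)$ were independent of $t^*$, two guesses would succeed with probability at most $1/2$. Pinsker's inequality therefore gives $I(t^*;\Pi\mid\sigma)=\Omega(1)$.

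The messages are independent given $(\sigma,t^*)$. Also, $\Pi_j$ depends only on the coordinates $\sigma_{-j}$ other than $j$ and on the tags $t_{j1},\dots,t_{jp}$. These tags are independent of each other and of $\sigma$. Hence
$$I(t^*;\Pi\mid\sigma)\le\sum_jI(t^*;\Pi_j\mid\sigma)=\sum_j\frac1p\sum_aI(t_{ja};\Pi_j\mid\sigma_{-j})\le\frac1p\sum_jH(\Pi_j).$$
So $\Omega(p)$ bits are sent. Finally, $n=5p$ and $D\le\log_2n$. □

*Proof of Theorem 1.3(b).* Set $\alpha_h=\beta_h=1/m$. Place $G=\lfloor k/8\rfloor$ gadgets far apart on the line, each with positions $0,\dots,7$ at unit spacing. Machine $l$ holds $65l$ points of every color at every position. For each gadget and each color $h$, every other machine holds 65 points at a single position. For $h=1$ this position is 7. For $h\ge2$, an independent random bit decides between 0 and 7.

In a given gadget, let $X_h$ be the number of points of color $h$ that machines $1,\dots,l-1$ hold at position 0. Open all eight positions, and assign $X_h$ points of color $h$ from each of the positions $0,\dots,6$ to the next position. Every cluster is then balanced, so $\tau_f\le1$.

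Consider an output of radius at most 3 with violation 1. Since $k<16G$, at least half of the gadgets have at most 32 centers. In such a gadget, the centers at positions $0,\dots,3$ receive all points at position 0 and no point at position 7. Let $Y_h$ be the number of points of color $h$ that machine $l$ assigns to these centers. Within one cluster, any two color counts differ by at most 1. As $X_1=0$, we get
$$|X_h+Y_h-Y_1|\le32.$$
Since $X_h$ is a multiple of 65, the output of machine $l$ determines it.

Fix $j<l$, the coins, and all inputs except that of machine $j$. The transcript between machine $j$ and the coordinator determines the centers and the output of machine $l$. In a correct run, it therefore determines at least $K=(m-1)G/2$ of the bits of machine $j$. Each transcript is thus correct for at most a $2^{-K}$ fraction of the inputs of that machine.

It follows that the probability of a correct run in which this transcript has at most $K/2$ bits is at most $2^{1-K/2}$, which is below $1/3$ for large $k$. The expected length of the transcript is therefore $\Omega(K)=\Omega(km)$. Summing over $j<l$ completes the proof. □

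## 6 CONCLUSIONS

Both fair k-Center problems can be solved with their sequential ratio 3 in a constant number of rounds, in every metric. Unlike the algorithms of [22], ours are randomized and use more than two rounds. Theorem 1.3(a) shows that the second difference cannot be avoided. For constant $D$ and $l\ge n^\delta$, the communication in Theorem 1.1(b) is optimal up to logarithmic factors. In general metrics, a factor $k$ remains between our term $k^2ml$ and the lower bound. We do not know whether this factor can be removed in a constant number of rounds, or how far the additive term $k^4mn^\delta$ can be reduced.

## REFERENCES

[1] S. Agrawal, Z. Wang, and Y. Ye. A Dynamic Near-Optimal Algorithm for Online Linear Programming. *Operations Research* 62(4), 2014.

[2] S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair Algorithms for Clustering. *NeurIPS*, 2019.

[3] S. K. Bera, S. Das, S. Galhotra, and S. S. Kale. Fair k-Center Clustering in MapReduce and Streaming Settings. *WWW*, 2022.

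[4] I. O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. R. Schmidt, and M. Schmidt. On the Cost of Essentially Fair Clusterings. *APPROX/RANDOM*, 2019.

[5] M. Ceccarello, A. Pietracaprina, and G. Pucci. Fast and Accurate Fair k-Center Clustering in Doubling Metrics. *WWW*, 2024.

[6] D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and Knapsack Center Problems. *Algorithmica* 75(1), 2016.

[7] J. Chen, H. Sun, D. P. Woodruff, and Q. Zhang. Communication-Optimal Distributed Clustering. *NeurIPS*, 2016.

[8] F. Chierichetti, R. Kumar, S. Lattanzi, and S. Vassilvitskii. Fair Clustering Through Fairlets. *NeurIPS*, 2017.

[9] A. Chiplunkar, S. Kale, and S. N. Ramamoorthy. How to Solve Fair k-Center in Massive Data Models. *ICML*, 2020.

[10] N. R. Devanur and T. P. Hayes. The Adwords Problem: Online Keyword Matching with Budgeted Bidders under Random Permutations. *EC*, 2009.

[11] J. Gan, M. Golin, Z. Yang, and Y. Zhang. Fair k-Center: a Coreset Approach in Low Dimensions. arXiv:2302.09911, 2023.

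[12] T. F. Gonzalez. Clustering to Minimize the Maximum Intercluster Distance. *Theoretical Computer Science* 38, 1985.

[13] D. Goyal and R. Jaiswal. Tight FPT Approximation for Constrained k-Center and k-Supplier. *Theoretical Computer Science*, 2023.

[14] A. Haqi and H. Zarrabi-Zadeh. Almost Optimal Massively Parallel Algorithms for k-Center Clustering and Diversity Maximization. *SPAA*, 2023.

[15] D. S. Hochbaum and D. B. Shmoys. A Best Possible Heuristic for the k-Center Problem. *Mathematics of Operations Research* 10(2), 1985.

[16] S. Im and B. Moseley. Brief Announcement: Fast and Better Distributed MapReduce Algorithms for k-Center Clustering. *SPAA*, 2015.

[17] M. Jones, H. L. Nguyen, and T. Nguyen. Fair k-Centers via Maximum Matching. *ICML*, 2020.

[18] M. Kleindessner, P. Awasthi, and J. Morgenstern. Fair k-Center Clustering for Data Summarization. *ICML*, 2019.

[19] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast Greedy Algorithms in MapReduce and Streaming. *SPAA*, 2013.

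[20] S. Thejaswi. On the Hardness of Approximation of the Fair k-Center Problem. arXiv:2602.16688, 2026.

[21] T. Tokuyama and J. Nakano. Geometric Algorithms for the Minimum Cost Assignment Problem. *Random Structures & Algorithms* 6(4), 1995.

[22] X. Wu, Q. Feng, Z. Huang, J. Xu, and J. Wang. New Algorithms for Distributed Fair k-Center Clustering: Almost Accurate as Sequential Algorithms. *AAMAS*, 2024.
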